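# Forgetting Curves under Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal-gradient unlearning shrinks the parameter norm while preserving the fit to the retained data. We ask how much of a deleted label survives a given amount of shrinkage, and answer this for diagonal networks of every depth. Let $t$ be the shrinkage applied during unlearning. Let $T$, the *age* of the network, be the shrinkage it received beforehand, through weight decay or small initialization. In a linear model the surviving fraction is $e^{-t}$. For high-dimensional Gaussian data and large $T$, we prove that it is $T/(T+t)$ at depth two and $1$ at every greater depth. These curves do not depend on the signal, the noise level, the degree of overparameterization or the batch schedule. We also determine the curve at finite age and give a sharp unlearning time for arbitrary data. Finally, we show that a different complexity measure makes the orthogonal-gradient flow converge exactly to the retrained network.

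## 1 Introduction

An unlearning algorithm receives a model trained on $\mathcal D=\mathcal D_f\sqcup\mathcal D_r$ and should return the model that the retain set $\mathcal D_r$ alone would have produced. When the model interpolates, loss gradients vanish and give no direction in which to move. Block, Mokhtari and Shakkottai [BMS25] therefore target the simplest interpolator of $\mathcal D_r$. Their algorithm, MinNorm-OG, alternates loss descent with steps that reduce the parameter norm orthogonally to the model gradients on $\mathcal D_r$.

Their guarantees concern a single step, with a regularizer designed for each architecture. The algorithm instead repeats a generic Euclidean step. For a linear model, repetition removes the forget set $\mathcal D_f$ exponentially fast. We ask what happens when the model learns features: *how much shrinkage does it take to forget a sample?*

Suppose the prediction at a deleted input is $\rho$ times the deleted label plus $1-\rho$ times the retrained prediction. We call $\rho$ the surviving fraction. For diagonal networks of depth $L$ and large age $T$, we find the following.

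| Depth | Surviving fraction | Half-life |
|---|---|---|
| $L=1$ | $e^{-t}$ | $\log 2$ |
| $L=2$ | $T/(T+t)$ | $T$ |
| $L\ge3$ | $1$ | infinite |

At depth two, age is what brings training close to the minimum-norm interpolator. The more accurately training solves the minimum-norm problem, the longer norm minimization takes to unlearn.

**Theoretical Contributions.** We prove the last two rows for Gaussian data, with $T\to\infty$ at any rate (Theorem 4.2), and obtain the curve at every age $T\ge1$ (Theorem 4.3). The main tool is a linear response law for individual labels (Lemma 2). It holds all the way to the $\ell_1$ limit, where the interpolation problem has no curvature. For arbitrary data we find the sharp unlearning time (Theorem 4.4), and we exhibit it in a ReLU network with both layers trained (Corollary 2).

**Algorithmic Contributions.** We give a complexity measure, computable from the trained weights, whose orthogonal-gradient flow converges to the retrained parameters at every depth $L\ge2$ (Theorem 5.1). It needs no access to $\mathcal D_f$.

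**Related work.** Training history is known to affect unlearning. [YHGA25] prove path dependence under staged training. [EWC26] bound the parameter displacement needed to remove early data from a two-layer linear network with decoupled modes. The closest time bound we know is in [DSS26], where gradient ascent needs nearly the retraining time on a particular three-dimensional distribution. We determine the whole curve, for typical samples and for a class of algorithms at once.

The mirror description of diagonal networks is from [WGL+20], and [JZB25] extend it to weight decay. At depth two the orthogonal-gradient flow is essentially the Physarum dynamics, whose entropic path is described in [SV16]. Lemma 1 is a direct calculation in this tradition. [BPD25] derive the same flow as the limit of small weight decay. Delays caused by small weights appear in [PF23, BP26], and [DBF26] study the implicit bias of fine-tuning.

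Risk asymptotics for $\ell_1$ interpolation are known [LW21], and our Lemma 5 uses the standard Gaussian comparison method [TOH15] with a Hilbert-space formulation as in [BK23]. Such averaged statements do not resolve the effect of one sample. Classical leave-one-out expansions do, but they rely on curvature [RM20]. We bridge the two through rotation invariance and Ornstein–Uhlenbeck smoothing, a standard device in the study of noise stability [Cha14].

## 2 Unlearning Dynamics in Overparameterized Settings

Let $X\in\mathbb R^{n\times m}$ have rank $n$ and rows $x_i$, and let $y\in\mathbb R^n$ hold the labels. The first $k$ samples form $\mathcal D_f$. Subscripts $f$ and $r$ select the forget and retain rows. The depth-$L$ diagonal network is
$$f(\theta,x)=w(\theta)^\top x,\qquad w(\theta)=u^L-v^L,\qquad \theta=(u,v)\in\mathbb R^{2m},$$
with entrywise powers. It is initialized at $u=v=\alpha\mathbf 1$, where $0<\alpha\le1$.

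### 2.1 Measuring Shrinkage

Let $\mathcal G$ be the span of the model gradients on a retain batch, and let $\mathcal P$ denote orthogonal projection. The projection step of MinNorm-OG is
$$-\eta\,\mathcal P_{\mathcal G^\perp}\theta=-\eta\theta+\eta\,\mathcal P_{\mathcal G}\theta$$
for some $\eta\in(0,1]$. This is a shrinkage plus a combination of model gradients. We study all continuous-time dynamics of that form.

**Definition 2.1.** A *run on a dataset $S$* is a convergent path, over a finite or infinite time interval, satisfying
$$\dot\theta=-\gamma(s)\,\theta+\sum_{i\in S}\mu_i(s)\,\nabla_\theta f(\theta,x_i),\tag{1}$$
where $\gamma\ge0$ and the $\mu_i$ are locally integrable. Its *shrinkage* is $\int\gamma\,ds$, which we assume finite.

This covers the small-step limit of MinNorm-OG with any batches and subsamples. It also covers gradient flow with weight decay on any differentiable loss of the predictions on $S$.

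### 2.2 Training, Retraining and Unlearning

The *age* of a network is $\log(1/\alpha)$ plus all shrinkage since initialization. We compare three networks.

- The *trained* network is the end of a run on $\mathcal D$ from initialization. It interpolates $\mathcal D$ and has age $T\ge1$.
- The *retrained* network of age $a\ge1$ is the end of a run on $\mathcal D_r$ from initialization. It interpolates $\mathcal D_r$ and has predictor $w^r_a$.
- The *unlearned* network is the end of a run on $\mathcal D_r$ that starts at the trained network and has shrinkage $t$. It interpolates $\mathcal D_r$ and has predictor $w_{T,t}$.

We write $w^r_\infty$ for the minimum $\ell_1$-norm interpolator of $\mathcal D_r$. When $L=2$, the least value of $\|\theta\|_2^2$ among parameters representing $w$ is $\|w\|_1$. So $w^r_\infty$ is then the exact unlearning solution of [BMS25] for the parameter norm.

## 3 Reduction to a Convex Problem

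For $L\ge2$, define a link function $\psi$ and a scale $N$ by
$$\begin{aligned}L=2:&\quad \psi(q)=2\sinh q,&& N(a)=2a,\\ L\ge3:&\quad \psi(q)=(1-q)^{-\frac L{L-2}}-(1+q)^{-\frac L{L-2}}\ \ (|q|<1),&& N(a)=1.\end{aligned}$$
The potential at age $a$ is
$$\Phi_a(w)=\sum_j\varphi_a(w_j),\qquad \varphi_a(x)=\frac1{N(a)}\int_0^x\psi^{-1}(e^{La}x')\,dx',\qquad \varphi_\infty(x)=|x|.$$
For finite $a$, it is smooth and coercive, with positive definite Hessian. Let $w_a(y)$ minimize $\Phi_a$ subject to $Xw=y$, and define its multiplier by $\nabla\Phi_a(w_a(y))=X^\top\lambda_a(y)$. The optimal value $V_a(y)$ is convex, and $\nabla V_a=\lambda_a$. Finally, set
$$\rho=\frac{N(T)}{N(T+t)}=\begin{cases}T/(T+t),&L=2,\\ 1,&L\ge3.\end{cases}$$

**Lemma 1.** *Let $L\ge2$. The three networks exist whenever their ages are at least $\log(1/\alpha)$, and their parameters do not depend on the runs chosen. The trained predictor is $w_T(y)$, and $w_a^r$ minimizes $\Phi_a$ subject to $X_rw=y_r$. Moreover,*
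$$w_{T,t}=\operatorname*{argmin}_{X_rw=y_r}\ \Phi_{T+t}(w)-\rho\,\lambda_T(y)^\top Xw,\tag{2}$$
$$\lambda_{T+t}(Xw_{T,t})_f=\rho\,\lambda_T(y)_f,\qquad \lambda_a(Xw^r_a)_f=0.\tag{3}$$

Retraining sets the multipliers of the deleted samples to zero. A run on $\mathcal D_r$ only dilutes them, through the growth of $N$. It remains to find what this does to predictions.

## 4 Theoretical Guarantees

All proofs are in Appendix C.

### 4.1 Linear Model

The linear case is elementary and serves as a baseline. Compare [BMS25, Theorem 4.1].

**Theorem 4.1.** *Let $L=1$, and let $w^*$ and $w^r$ be the minimum $\ell_2$-norm interpolators of $\mathcal D$ and $\mathcal D_r$. Then $w_{T,t}=e^{-t}w^*+(1-e^{-t})w^r$.*

Age plays no role here.

### 4.2 $L$-Layer Diagonal Network

From now on $L\ge2$ is fixed.

#### 4.2.1 Gaussian Data

Let $y=X\beta+\sigma z$, where $\sigma>0$ and $X,\beta,z$ are independent. The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and $z\sim\mathcal N(0,I_n)$. The entries of $\beta$ are i.i.d. copies of a variable $b$ with $\mathbb Eb^2<\infty$. We let $n\to\infty$ with $m/n\to\delta\in(1,\infty)$ and $k$ fixed. Ages and shrinkages are finite and deterministic, and may depend on $n$.

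We first show that the multipliers respond linearly to label changes of constant size.

**Lemma 2.** *There are a continuous function $\kappa:[1,\infty]\to(0,\infty)$ and numbers $\tau(a)\ge\sigma$ with the following property. If $a_n\to a\in[1,\infty]$, then for every $C_0>0$,*
$$\sup_{\omega\in\mathbb R^k,\ \|\omega\|\le C_0}\big\|\lambda_{a_n}(y+(\omega,0))_f-\lambda_{a_n}(y)_f-\kappa(a)\,\omega\big\|\to0$$
*in probability. Also, $\lambda_{a_n}(y)_f$ converges in law to $\mathcal N(0,\kappa(a)^2\tau(a)^2I_k)$.*

The case $a=\infty$ is the delicate one. For fixed $n$, the value of the $\ell_1$ problem is piecewise linear in $y$, so its multiplier is piecewise constant. The lemma shows that the jumps add up to a straight line.

**Theorem 4.2.** *Let $T\to\infty$ at any rate, and let $t\ge0$ be any sequence. Then*
$$X_fw_{T,t}=\rho\,y_f+(1-\rho)\,X_fw^r_\infty+o_P(1),$$
*and $y_f-X_fw_\infty^r$ converges in law to $\mathcal N(0,\tau(\infty)^2I_k)$. Retraining satisfies $X_fw^r_a=X_fw^r_\infty+o_P(1)$ whenever $a\to\infty$, however slowly.*

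**Corollary 1.** *Let $T\to\infty$. If $L=2$, then $X_f(w_{T,t}-w^r_\infty)\to0$ in probability if and only if $t/T\to\infty$. If $L=2$ and $t=o(T)$, or if $L\ge3$ and $t$ is arbitrary, then $X_fw_{T,t}-y_f\to0$ in probability.*

At depth two, unlearning thus needs more shrinkage than retraining, by an unbounded factor. In the last two cases the network still fits the deleted labels, including their noise. A fresh label contains independent noise, so thresholding the residual distinguishes deleted samples from fresh ones with probability tending to one.

The curve can also be identified at finite age.

**Theorem 4.3.** *For all sequences $T\ge1$ and $t\ge0$,*
$$X_f\big(w_{T,t}-w^r_{T+t}\big)=\rho\,\frac{\kappa(T)}{\kappa(T+t)}\,\big(y_f-X_fw^r_T\big)+o_P(1).$$
*If $T\to a\in[1,\infty]$, then $y_f-X_fw^r_T$ converges in law to $\mathcal N(0,\tau(a)^2I_k)$.*

Since $\kappa$ is continuous and positive on a compact set, the ratio $\kappa(T)/\kappa(T+t)$ lies between two positive constants. The surviving fraction is therefore $\Theta(T/(T+t))$ at depth two, at every age. At greater depth it is bounded away from zero.

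#### 4.2.2 Arbitrary Data

Now fix the data. Assume that $w^r_\infty$ is unique and that $\min\{\|w\|_1:Xw=y\}$ has a unique dual solution $\lambda^*$. Put $q^*=X^\top\lambda^*$. For $p\in[0,1]$, consider the linear program
$$P(p):\qquad\min_w\ \|w\|_1-p\,q^{*\top}w\quad\text{s.t.}\quad X_rw=y_r.$$
Let $p^*$ be the largest $p$ for which $w^r_\infty$ solves $P(p)$. We say that $w$ *uses a new feature* if $\|w\|_1>q^{*\top}w$, that is, if $q_j^*\ne\operatorname{sign}(w_j)$ for some $w_j\neq0$.

**Theorem 4.4.** *We have $p^*>0$, and $p^*<1$ if and only if $w^r_\infty$ uses a new feature. Let $T\to\infty$.*

1. *Suppose $L=2$ and $T/(T+t)\to p$. If $P(p)$ has a unique solution, then $w_{T,t}$ converges to it. If $p<p^*$, then $w_{T,t}\to w^r_\infty$. If $p>p^*$, then $\liminf\|w_{T,t}-w^r_\infty\|>0$.*
2. *Suppose $L\ge3$. For any sequence $t$, no limit point of $w_{T,t}$ uses a new feature.*

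When the target needs a new feature, depth two reaches it at shrinkage $(1/p^*-1+o(1))\,T$, and greater depths never reach it.

### 4.3 2-Layer Perceptron

The same threshold occurs for $f(\theta,x)=\sum_jc_j(a_j^\top x)_+$ with both layers trained. Let $\mathcal D_r$ consist of the four points $(\pm2,\pm1)$ with label $2$. Let $\mathcal D_f$ consist of the four points $(\pm3,\pm1)$ with label $1$. Initialize eight neurons at $(c,a)=(\pm\alpha,\pm\alpha e_j)$, $j=1,2$. We consider runs whose coefficients $\mu_i$ agree within each group of four, as they do for full-batch methods.

**Corollary 2.** *At any width, a minimum-norm interpolator of $\mathcal D_r$ computes $|x_1|$. Let $T\to\infty$ and $t/T\to\ell$. The unlearned network converges pointwise to $2|x_2|$ if $0<\ell<2$, and to $|x_1|$ if $\ell>2$.*

## 5 From Theory to an Algorithm

Lemma 1 shows that no schedule or batching improves on these curves. A different complexity measure does. The age can be read from any coordinate of the trained weights, since $uv=e^{-2T}$ when $L=2$, and $u^{2-L}+v^{2-L}=2e^{(L-2)T}$ when $L\ge3$. Define
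$$R(\theta)=\frac{N(T)}{c(T)}\,\Phi_T(w(\theta)),\qquad c(a)=\begin{cases}4,&L=2,\\ L(L-2)e^{-(L-2)a},&L\ge3.\end{cases}$$
Let $\mathcal G_r(\theta)$ be the span of the model gradients on $\mathcal D_r$.

**Theorem 5.1.** *For any data and any $L\ge2$, the flow $\dot\theta=-\mathcal P_{\mathcal G_r(\theta)^\perp}\nabla R(\theta)$ started at the trained network exists for all $s\ge0$ and interpolates $\mathcal D_r$ throughout. It satisfies*
$$\lambda_T\big(Xw(\theta(s))\big)_f=e^{-s}\lambda_T(y)_f,$$
*and $\theta(s)$ converges to the parameters of the retrained network of age $T$.*

This flow keeps the constraint of [BMS25] and changes only the objective. Its time $s$ is not a shrinkage, and we make no claim about the number of steps needed to discretize it.

## 6 Conclusion

Norm-based unlearning forgets exponentially in a linear model and hyperbolically in a two-layer diagonal network. In deeper diagonal networks it leaves a permanent trace. Our results concern continuous-time Euclidean dynamics from uniform initialization, so they do not cover large steps or AdamW. The Gaussian curves assume a bounded number of deletions, and the ReLU result uses a symmetric initialization. Forget sets of proportional size and randomly initialized ReLU networks remain open.

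# Appendix

## A Notation and Cited Results

Unmarked norms are Euclidean. We write "w.h.p." for "with probability tending to one". Constants $c,C>0$ do not depend on $n$ and may change between lines. We use three known results.

**Gordon's inequality** [TOH15]. Let $G\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$ and $h\in\mathbb R^m$ have independent standard Gaussian entries. Let $d$ and $\lambda$ range over compact sets, and let $K$ be continuous. For every $x\in\mathbb R$,
$$\mathbb P\Big(\min_d\max_\lambda\{\lambda^\top Gd+K(d,\lambda)\}<x\Big)\le2\,\mathbb P\Big(\min_d\max_\lambda\{\|d\|g^\top\lambda+\|\lambda\|h^\top d+K(d,\lambda)\}\le x\Big).$$
Negating and exchanging the two variables gives the same comparison for the upper tail of $\max_\lambda\min_d$.

**Random matrices** [DS01, GG84]. In the model of Section 4.2.1, w.h.p. the $n$ singular values of $X$ lie in $[1/C,C]$, and every $d\in\ker X$ satisfies $\|d\|\le C\|d\|_1/\sqrt n$. Let $\mathcal E$ be the event that these bounds hold and that $\|\beta\|^2\le Cn$. It is invariant under $X\mapsto OX$ for orthogonal $O$.

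**Gaussian calculus.** Let $z$ be standard Gaussian, and let $F$ be smooth with $F$ and $DF$ square integrable. The Poincaré inequality is $\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|DF\|_{\rm F}^2$. If $F:\mathbb R^n\to\mathbb R^n$, the second-order Stein identity [BZ21] is
$$\mathbb E(z^\top F-\operatorname{tr}DF)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}\big((DF)^2\big).$$

## B Minimum Potential Interpolators

**Lemma 3.** *Uniformly in $a\ge1$, we have $\varphi_a(x)\ge c(|x|-1)$ and $|\varphi_a'(x)|\le1+\sqrt{|x|}$. If $a_n\to a\in[1,\infty]$, then $\sup_x|\varphi_{a_n}(x)-\varphi_a(x)|/(1+x^2)\to0$.*

*Proof.* Each $\varphi_a$ is even, convex and nonnegative. If $L\ge3$, then $|\varphi_a'|<1$ and $\varphi_a'(1)\ge\psi^{-1}(1)>0$. If $L=2$, the bounds $\log 2x\le\operatorname{arcsinh}x\le\log(1+2x)$ give
$$1+\frac{\log x}{2a}\le\varphi_a'(x)\le1+\frac{\log(1+x)}{2a}\qquad(x>0).$$
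This proves the first two claims. The derivatives $\varphi'_{a_n}$ converge pointwise away from zero, so $\varphi_{a_n}\to\varphi_a$ locally uniformly by dominated convergence. The common bound $|x|+|x|^{3/2}$ handles large $x$. ∎

The rest of this section concerns the Gaussian model.

**Lemma 4.** *On $\mathcal E$, for all finite $a\ge1$ and all $y$, we have $\|\lambda_a(y)\|^2\le C(n+\|y\|^2)$. If $\|y\|=O(\sqrt n)$, then $\|w_a(y)\|=O(\sqrt n)$, uniformly in $a$.*

*Proof.* Let $w=w_a(y)$ and $w_0=X^+y$. Lemma 3 and $\Phi_a(w)\le\Phi_a(w_0)$ give $\|w\|_1\le C(n+\|y\|^2)$. The first claim follows from $\|X^\top\lambda_a(y)\|^2=\|\nabla\Phi_a(w)\|^2\le2m+2\|w\|_1$. For the second, apply the kernel bound to $w-w_0$. ∎

**Lemma 5.** *For each $a\in[1,\infty]$ there are $\kappa(a)>0$ and $\tau(a)\ge\sigma$, with $\kappa$ continuous, such that the following holds. Let $a_n,a_n'\to a$. Let $z'$ be standard Gaussian and independent of $(X,\beta)$, with $\|z'-z\|=o_P(\sqrt n)$. Put $y'=X\beta+\sigma z'$. Then, in probability,*
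$$\frac{\|\lambda_{a_n}(y)\|}{\sqrt n}\to\kappa\tau,\qquad\frac{z^\top\lambda_{a_n}(y)}n\to\kappa\sigma,\qquad\frac{\|\lambda_{a_n}(y)-\lambda_{a_n'}(y')\|}{\sqrt n}\to0.$$

*Proof.* Write $\varphi=\varphi_a$ and $\Phi=\Phi_a$.

*Step 1: a scalar problem.* Let $H\sim\mathcal N(0,1)$ be independent of $b$. For square integrable $U=U(b,H)$, define the continuous convex functionals
$$A(U)=\sqrt{\sigma^2+\delta\,\mathbb EU^2}-\delta\,\mathbb E[HU],\qquad B(U)=\delta\,\mathbb E\varphi(b+U).$$
We minimize $B$ subject to $A\le0$. Since $\delta>1$, a large multiple of $H$ is strictly feasible. For any feasible $U$ and any $x>0$,
$$\sqrt\delta\,\|U\|_{L^2}\le\delta\,\mathbb E[HU]\le\delta x\,\mathbb E|U|+\delta\,\|(|H|-x)_+\|_{L^2}\|U\|_{L^2}.$$
Taking $x$ large gives $\|U\|_{L^2}\le C\,\mathbb E|U|$. By Lemma 3, the feasible sublevel sets of $B$ are bounded. A minimizer $U^*$ therefore exists by weak compactness.

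Strict feasibility gives $\nu\ge0$ such that $U^*$ minimizes $B+\nu A$ and $\nu A(U^*)=0$. The only unconstrained minimizer of $B$ is $-b$, which is infeasible. Hence $\nu>0$, $A(U^*)=0$, and $W=b+U^*$ is not almost surely zero. Set
$$B^*=B(U^*),\qquad\tau=\sqrt{\sigma^2+\delta\,\mathbb EU^{*2}}=\delta\,\mathbb E[HU^*],\qquad\kappa=\nu/\tau.$$
The first-order condition is
$$\nu H-\kappa U^*\in\partial\varphi(W)\quad\text{almost surely.}\tag{4}$$

Let $d^*_j=U^*(\beta_j,h_j)$ and $d^\epsilon=d^*+\epsilon(\beta+d^*)$ for $|\epsilon|\le1/2$. Below, $d\in\mathbb R^m$ and $\lambda\in\mathbb R^n$ range over centered balls of radius $M\sqrt n$. By Lemma 4, we can choose $M>\nu$ so that w.h.p. these balls contain every $d^\epsilon$, both multipliers in the statement, and $w_{a_n}(y)-\beta$. Define
$$\begin{aligned}Q(d,\lambda)&=\Phi(\beta+d)+\lambda^\top(\sigma z-Xd),\\ \tilde Q(d,\lambda)&=\Phi(\beta+d)+\lambda^\top\xi(d)-\|\lambda\|\,h^\top d/\sqrt n,\qquad \xi(d)=\sigma z+\|d\|\,g/\sqrt n.\end{aligned}$$
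Conditionally on $(\beta,z)$, Gordon's inequality compares $Q$ with $\tilde Q$. Uniformly on the ball,
$$\|\xi(d)\|=\sqrt{n\sigma^2+\|d\|^2}+o_P(\sqrt n),\qquad \Phi_{a_n}(\beta+d)=\Phi(\beta+d)+o_P(n).\tag{5}$$

*Step 2: a lower bound on the value.* Taking $\lambda$ of norm $\nu\sqrt n$ in the direction of $\xi(d)$ gives
$$\max_\lambda\tilde Q(d,\lambda)\ge\Phi(\beta+d)+\nu\Big(\sqrt n\sqrt{n\sigma^2+\|d\|^2}-h^\top d\Big)-o_P(n).$$
The main term is convex in $d$. By the law of large numbers, it equals $nB^*+o_P(n)$ at $d^*$. By (4), it has there the subgradient $\nu(\tau_n^{-1}-\tau^{-1})d^*$, where $\tau_n^2=\sigma^2+\|d^*\|^2/n\to\tau^2$. This subgradient has norm $o_P(\sqrt n)$, so the main term is at least $nB^*-o_P(n)$ on the whole ball.

Gordon's inequality gives $\min_d\max_\lambda Q\ge nB^*-o_P(n)$. Evaluating at $d=w_{a_n}(y)-\beta$ and using (5), we obtain
$$V_{a_n}(y)\ge nB^*-o_P(n).\tag{6}$$
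The same bound holds for $V_{a'_n}(y')$, since $(X,y')$ and $(X,y)$ have the same law.

*Step 3: near-maximizers of the dual.* Let $D(\lambda)=\min_dQ(d,\lambda)$, which is concave. Fix $\zeta>0$, and let $\mathcal S$ be the compact set of $\lambda$ in the ball for which
$$\big|\|\lambda\|/\sqrt n-\nu\big|\ge\zeta\quad\text{or}\quad|z^\top\lambda/n-\kappa\sigma|\ge\zeta.$$
We claim that $\max_{\mathcal S}D\le n(B^*-\eta)$ w.h.p., for some $\eta>0$.

At $\epsilon=0$, the function $B(U^*+\epsilon W)$ has derivative $B'=\delta\,\mathbb E[W\varphi'(W)]>0$, read as $\delta\,\mathbb E|W|$ when $a=\infty$. By optimality, $A(U^*+\epsilon W)$ has derivative $-B'/\nu$. Write $p=\|\lambda\|/\sqrt n$. For fixed $\epsilon$, Cauchy–Schwarz and the law of large numbers give, uniformly in $\lambda$,
$$\begin{aligned}\tilde Q(d^\epsilon,\lambda)/n&\le(B+pA)(U^*+\epsilon W)+o_P(1)\\&=B^*+\epsilon B'(1-p/\nu)+o(\epsilon)+o_P(1).\end{aligned}$$
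Let $\xi=\xi(d^*)$. Both $\|\xi\|/\sqrt n$ and $h^\top d^*/n$ tend to $\tau$, so also
$$\tilde Q(d^*,\lambda)=nB^*-\big(\|\lambda\|\|\xi\|-\lambda^\top\xi\big)+o_P(n).$$

Given $\zeta'>0$, apply the first estimate with $\epsilon=\pm\epsilon_0$ for a small fixed $\epsilon_0$, and then apply the second. This yields $\eta>0$ such that, w.h.p., every $\lambda$ with $\min_d\tilde Q(d,\lambda)\ge n(B^*-\eta)$ satisfies $|p-\nu|<\zeta'$ and $\|\lambda\|\|\xi\|-\lambda^\top\xi\le\zeta'n$. For such $\lambda$,
$$\|\lambda-\kappa\xi\|^2=(\|\lambda\|-\kappa\|\xi\|)^2+2\kappa\big(\|\lambda\|\|\xi\|-\lambda^\top\xi\big)\le(4\zeta'^2+2\kappa\zeta')\,n.$$
Since $z^\top\xi/n\to\sigma$, a small enough $\zeta'$ forces $\lambda\notin\mathcal S$. The upper-tail form of Gordon's inequality now proves the claim.

*Step 4: conclusion.* Let $\lambda=\lambda_{a_n}(y)$ and $\lambda'=\lambda_{a'_n}(y')$. By (5), duality and (6),
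$$D(\lambda')\ge\min_{w\in\mathbb R^m}\{\Phi_{a'_n}(w)+\lambda'^\top(y'-Xw)\}-o_P(n)=V_{a_n'}(y')-o_P(n)\ge nB^*-o_P(n).$$
The same bound holds for $\lambda$, and by concavity for $(\lambda+\lambda')/2$. Step 3 gives the first two limits. It also shows that all three vectors have norm $(\nu+o_P(1))\sqrt n$. The parallelogram law gives the third limit.

For continuity, let $a^{(j)}\to a$ with each $a^{(j)}$ finite. Choose increasing $n_j$ such that, at $n=n_j$, the quantity $z^\top\lambda_{a^{(j)}}(y)/(\sigma n)$ is within $1/j$ of $\kappa(a^{(j)})$ with probability at least $1-1/j$. Applying the second limit to a sequence $a_n\to a$ with $a_{n_j}=a^{(j)}$ gives $\kappa(a^{(j)})\to\kappa(a)$. ∎

## C Proofs

### C.1 Proof of Lemma 1

Extend $\mu$ by zero outside the dataset of the run. Then (1) reads, entrywise,
$$\dot u=u\,(-\gamma+Lu^{L-2}X^\top\mu),\qquad\dot v=v\,(-\gamma-Lv^{L-2}X^\top\mu).$$
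So $u$ and $v$ stay positive. Let $a(s)$ be the current age, and take $c(a)$ from Section 5. Define $\Lambda$ by $\dot\Lambda=c(a)\mu$, with $\Lambda=0$ at initialization, and put $q=X^\top\Lambda$. For $L=2$, differentiate $a+\log u$. For $L\ge3$, differentiate $(e^au)^{2-L}$. Doing the same for $v$ and integrating gives
$$(u,v)=\begin{cases}e^{-a}\big(e^{q/2},\,e^{-q/2}\big),&L=2,\\ e^{-a}\big((1-q)^{-\frac1{L-2}},\,(1+q)^{-\frac1{L-2}}\big),&L\ge3.\end{cases}\tag{7}$$
This implies the identities for the age in Section 5. Those identities keep $u$ and $v$ bounded away from zero along a run. Since $X$ has rank $n$, the vector $\Lambda$ converges, and (7) also holds at the end of the run.

By (7), $w=e^{-La}\psi(q)$, which is equivalent to
$$\nabla\Phi_a(w)=X^\top\Lambda/N(a).\tag{8}$$
Hence $w=w_a(Xw)$ and $\Lambda=N(a)\lambda_a(Xw)$, and the pair $(w,a)$ determines $\theta$.

Training therefore ends with $\Lambda=N(T)\lambda_T(y)$. A run on $\mathcal D_r$ leaves $\Lambda_f$ unchanged. It equals $N(T)\lambda_T(y)_f$ after unlearning and $0$ after retraining, which proves (3). With these values, (8) is the optimality condition for (2) and for the problem defining $w^r_a$.

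For existence, note that all three objectives are coercive. When $L=2$, the potential is superlinear. When $L\ge3$, its slopes tend to $\pm1$, while $\|X^\top\lambda_T(y)\|_\infty<1$. Each minimizer determines a target $\Lambda$ through (8). To reach it, first raise the age with $\mu=0$, and then move $\Lambda$ along a segment with $\gamma=0$. The segment keeps $q$ in the convex domain of $\psi$. For retraining and unlearning it keeps $\Lambda_f$ fixed. Thus (7) defines the required run. ∎

### C.2 Proof of Theorem 4.1

Here $\dot w=-\gamma w+2X^\top\mu$, and $w=0$ at initialization. The trained predictor lies in the row space of $X$, so it is $w^*$. After unlearning, $w_{T,t}-e^{-t}w^*$ lies in the row space of $X_r$, and $X_r$ maps it to $(1-e^{-t})y_r$. It therefore equals $(1-e^{-t})w^r$. ∎

### C.3 Proof of Lemma 2

Take $\kappa=\kappa(a)$ and $\tau=\tau(a)$ from Lemma 5. For orthogonal $O$, the substitution $(X,z)\mapsto(OX,Oz)$ preserves the law of the data and sends $\lambda_{a_n}(y)$ to $O\lambda_{a_n}(y)$. So this vector is rotation invariant in law. Its norm is $(\kappa\tau+o_P(1))\sqrt n$, which proves the Gaussian limit.

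For the linear response, we smooth the multiplier and show that the forget block of its Jacobian is nearly a constant multiple of the identity.

*Step 1: smoothing.* Let $F(z)=\mathbf 1_{\mathcal E}\,\lambda_{a_n}(X\beta+\sigma z)$. By Lemma 4, $\|F\|^2\le C(n+\|z\|^2)$. Put $\epsilon=n^{-1/4}$ and $z'=e^{-\epsilon}z+\sqrt{1-e^{-2\epsilon}}\,z''$, where $z''$ is an independent standard Gaussian. Define $\bar F(z)=\mathbb E_{z''}F(z')$. Lemma 5 and uniform integrability give
$$\mathbb E\|F-\bar F\|^2\le\mathbb E\|F(z)-F(z')\|^2=o(n).\tag{9}$$
The coordinates are exchangeable, so $\mathbb E\|F_f-\bar F_f\|^2\to0$.

Smoothing multiplies the Hermite component of degree $j$ by $e^{-\epsilon j}$. We have $je^{-2\epsilon j}\le C/\epsilon$ and $j^2e^{-2\epsilon j}\le C/\epsilon^2$. So the Jacobian $J=D\bar F$ satisfies
$$\mathbb E\|J\|_{\rm F}^2\le Cn/\epsilon,\qquad\mathbb E\|DJ\|_{\rm F}^2\le Cn/\epsilon^2.\tag{10}$$

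*Step 2: the forget block is nearly scalar.* The field $F$ is a gradient, hence so is $\bar F$, and $J$ is symmetric. The law of $J$ is invariant under orthogonal conjugation. Its off-diagonal entries therefore share a second moment, which is at most $C/(n\epsilon)$ by (10).

A rotation by $45^\circ$ shows that $(J_{11}-J_{22})/2$ has the law of $J_{12}$. Let $\chi=\operatorname{tr}J/n$. Averaging $J_{ii}-J_{jj}$ over $j$ gives $\mathbb E(J_{ii}-\chi)^2\le C/(n\epsilon)$. The leading $k\times k$ block thus satisfies
$$\mathbb E\|J_{ff}-\chi I_k\|_{\rm F}^2\to0.$$

*Step 3: the scalar is nearly constant.* Cauchy–Schwarz gives $\|\nabla\chi\|^2\le\|DJ\|_{\rm F}^2/n$. By (10) and exchangeability, $\mathbb E(\partial_i\chi)^2\le C/(n\epsilon^2)\to0$.

Let $\mathbb E_f$ denote integration over $z_f$ alone, and set $\bar\chi=\mathbb E_f\chi$. The Poincaré inequality in $z_f$ gives $\mathbb E(\chi-\bar\chi)^2\to0$. Applying it again,
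$$\mathbb E\|\bar F_f-\mathbb E_f\bar F_f-\bar\chi z_f\|^2\le\mathbb E\|J_{ff}-\bar\chi I_k\|_{\rm F}^2\to0.$$

The Stein identity and (10) give $\mathbb E(z^\top\bar F-n\chi)^2\le Cn/\epsilon$. With (9) and Lemma 5, this shows that $\chi=z^\top F/n+o_P(1)=\kappa\sigma+o_P(1)$. We conclude that
$$F_f-\mathbb E_f\bar F_f-\kappa\sigma z_f\to0\quad\text{in probability.}\tag{11}$$

*Step 4: uniformity.* Define $G_n(x)=F_f(x,z_r)-\mathbb E_f\bar F_f$ for $x\in\mathbb R^k$. This random map does not depend on $z_f$. It is monotone, being the gradient of a convex function. By (11) and Fubini's theorem, the standard Gaussian integral of $\min(1,\|G_n(x)-\kappa\sigma x\|)$ tends to zero in probability.

For deterministic monotone maps, convergence of this integral to zero implies locally uniform convergence. To see this, pass to a subsequence that converges on a dense set, and let $x_n\to x$. For each $p$ in that set,
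$$\langle G_n(x_n)-G_n(p),\,x_n-p\rangle\ge0.$$
Taking for $p$ the vertices of a simplex with $x$ in its interior shows that $G_n(x_n)$ is bounded. Any limit point $\ell$ satisfies $\langle\ell-\kappa\sigma p,x-p\rangle\ge0$ on the dense set, hence for all $p$. Letting $p\to x$ from every direction gives $\ell=\kappa\sigma x$.

It follows that, on any fixed ball, the supremum of $\|G(x)-\kappa\sigma x\|$ is small for every monotone $G$ whose integral is small enough. For $G_n$, this supremum thus tends to zero in probability. Since $z_f$ is tight, comparing $x=z_f+\omega/\sigma$ with $x=z_f$ proves the lemma. ∎

### C.4 Proof of Theorems 4.2 and 4.3

We first invert Lemma 2. Let $a_n\to a$, and let $\Gamma_n(\omega)=\lambda_{a_n}(y+(\omega,0))_f$. We claim that if $\omega_n$ is random and $\Gamma_n(\omega_n)$ is tight, then
$$\omega_n=\frac{\Gamma_n(\omega_n)-\Gamma_n(0)}{\kappa(a)}+o_P(1).\tag{12}$$
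Let $\hat\omega_n$ denote the fraction, which is tight. Fix $\eta>0$. On the event $\|\omega_n-\hat\omega_n\|>\eta$, let $e$ be the unit vector in the direction of $\omega_n-\hat\omega_n$. Monotonicity and Lemma 2 give
$$0\le\langle\Gamma_n(\omega_n)-\Gamma_n(\hat\omega_n+\eta e),\,e\rangle=-\kappa(a)\eta+o_P(1).$$
So this event has vanishing probability, which proves (12).

Apply (12) to $\omega_n=X_fw^r_{a_n}-y_f$. By (3), $\Gamma_n(\omega_n)=0$, and so
$$y_f-X_fw^r_{a_n}=\lambda_{a_n}(y)_f/\kappa(a)+o_P(1).\tag{13}$$
By Lemma 2, this converges in law to $\mathcal N(0,\tau(a)^2I_k)$.

*Theorem 4.3.* It suffices to consider subsequences along which $T$ and $T+t$ converge in $[1,\infty]$. Apply (12) with $a_n=T+t$ and $\omega_n=X_fw_{T,t}-y_f$. By (3), $\Gamma_n(\omega_n)=\rho\lambda_T(y)_f$, which is tight. Adding (13) at age $T+t$, and using the continuity of $\kappa$, gives
$$X_f(w_{T,t}-w^r_{T+t})=\rho\,\lambda_T(y)_f/\kappa(T+t)+o_P(1).$$
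Substituting (13) at age $T$ proves the theorem.

*Theorem 4.2.* Let $a_n,a_n'\to\infty$. The vector $\lambda_{a_n}(y)-\lambda_{a_n'}(y)$ is rotation invariant in law, and its norm is $o_P(\sqrt n)$ by Lemma 5. Its first $k$ coordinates are therefore $o_P(1)$. By (13),
$$X_fw^r_{a_n}-X_fw^r_{a_n'}=o_P(1).$$

Almost surely $w^r_\infty$ is unique. Indeed, by duality, the signed columns of $X_r$ used by $\ell_1$ minimizers all lie in one affine hyperplane. By general position there are at most $n-k$ of them, and they are linearly independent.

For fixed $n$, Lemma 3 then gives $w_a^r\to w_\infty^r$ almost surely as $a\to\infty$. Choose $a'_n$ growing so fast that $X_f(w^r_{a_n'}-w^r_\infty)=o_P(1)$. We obtain $X_fw^r_{a_n}=X_fw^r_\infty+o_P(1)$ for every $a_n\to\infty$, and (13) gives the Gaussian limit. Finally, use this at ages $T$ and $T+t$ in Theorem 4.3, where $\kappa(T)/\kappa(T+t)\to1$. ∎

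Corollary 1 follows because $\tau(\infty)\ge\sigma>0$.

### C.5 Proof of Theorem 4.4

The values of $p$ for which $w^r_\infty$ solves $P(p)$ form a closed interval containing $0$. A convex polyhedral function with a unique minimizer grows at least linearly away from it, so $p^*>0$. For $p<p^*$, the objective of $P(p)$ is a convex combination of those of $P(0)$ and $P(p^*)$, with positive weight on the first. Hence $w^r_\infty$ is its only solution.

The objective of $P(1)$ is nonnegative, because $\|q^*\|_\infty\le1$. It vanishes at any minimum $\ell_1$-norm interpolator of $\mathcal D$. So the solutions of $P(1)$ are exactly the feasible points that use no new feature. This proves the criterion for $p^*<1$.

By Lemma 3, $w_T(y)$ and $\lambda_T(y)$ stay bounded, and $\Phi_T\to\|\cdot\|_1$ locally uniformly. Passing to the limit in the subgradient inequality, every limit point $(w,\lambda)$ satisfies $Xw=y$ and $X^\top\lambda\in\partial\|w\|_1$. Hence $\lambda_T(y)\to\lambda^*$.

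If $\rho\to p$, the convex objective in (2) therefore converges locally uniformly to that of $P(p)$. Every limit point of $w_{T,t}$ then solves $P(p)$. By convexity, $w_{T,t}$ converges whenever that solution is unique. This proves the first part. The second is the case $\rho=1$. ∎

### C.6 Proof of Corollary 2

The average of $(a^\top x)_+$ over the retain inputs is $\max(|a_1|,|a_2|/2)\le\|a\|$. Every interpolator of $\mathcal D_r$ thus satisfies
$$2\le\sum_j|c_j|\,\|a_j\|\le\|\theta\|^2/2.$$
The network $(x_1)_++(-x_1)_+$ attains equality. Equality forces each nonzero $a_j$ to be parallel to $e_1$, and interpolation then forces $f=|x_1|$.

For the dynamics, take neurons of the form $(u_j,\pm u_je_j)$ and $(-v_j,\pm v_je_j)$ with $u,v>0$. They compute $\sum_j(u_j^2-v_j^2)|x_j|$. Each neuron is active on two points of each group, and the off-axis coordinates of those points cancel. So (1) preserves this form and reduces to the $L=2$ diagonal dynamics with
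$$x_r=(2,1),\quad y_r=2,\qquad x_f=(3,1),\quad y_f=1.$$
No preactivation vanishes along this path, so it is the unique solution of (1).

The only interpolator of both reduced samples is $(-1,4)$, so $q^*=(-1,1)$. On the line $2w_1+w_2=2$, the objective of $P(p)$ has breakpoints $(1,0)$ and $(0,2)$, with values $1+p$ and $2-2p$. It is coercive for $p<1$. Its unique minimizer is therefore $(1,0)$ for $p<1/3$ and $(0,2)$ for $1/3<p<1$. Apply Theorem 4.4 with $p=1/(1+\ell)$. ∎

### C.7 Proof of Theorem 5.1

For $p\in[0,1]$, let $w^p$ minimize $\Phi_T(w)-p\,\lambda_T(y)^\top Xw$ subject to $X_rw=y_r$. It exists by the coercivity shown in Appendix C.1, and it is smooth in $p$ by the implicit function theorem. We have $w^1=w_T(y)$, $w^0=w^r_T$ and $\lambda_T(Xw^p)_f=p\,\lambda_T(y)_f$.

Set $p=e^{-s}$, and define $\theta(s)$ by (7) with $a=T$ and $\Lambda=N(T)\lambda_T(Xw^p)$. Differentiating (7), and applying the chain rule with (8), gives
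$$\dot\theta=\frac1{c(T)}\sum_{i=1}^n\dot\Lambda_i\nabla_\theta f(\theta,x_i),\qquad\nabla R(\theta)=\frac1{c(T)}\sum_{i=1}^n\Lambda_i\nabla_\theta f(\theta,x_i).$$
Since $\dot\Lambda_f=-\Lambda_f$, we have $\dot\theta+\nabla R\in\mathcal G_r$. Since the retain predictions are constant, $\dot\theta\perp\mathcal G_r$. Hence $\dot\theta=-\mathcal P_{\mathcal G_r^\perp}\nabla R$.

The model gradients are linearly independent at positive parameters, so this vector field is smooth there and the solution is unique. As $s\to\infty$, we have $w^p\to w^r_T$. By (7) and (8), $\theta(s)$ converges to the retrained parameters. ∎
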